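# Guaranteed Growth Rates for Statistical Arbitrage with Multiple Co-Integrated Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we ask how much long-term growth is guaranteed by the mean-reversion speeds alone in the Avellaneda–Lee model with $d$ co-integrated stocks and $m<d$ untradeable factors. The trader has power utility, knows the parameters, and trades without frictions. We prove a lower bound on the certainty-equivalent growth rate of the optimal market-neutral portfolio that holds for all drifts, all non-singular spread covariances, and all full-rank factor loadings. The bound is an explicit water-filling formula, and it is the exact infimum whenever the speeds are distinct. We obtain the same result for the unconstrained portfolio with prescribed factor strengths. With uncorrelated spreads and no excess drift, neutrality costs at most the contributions of the $m$ fastest stocks. With correlated spreads and distinct speeds it can cost strictly more: for $m\ge1$, the worst-case rate decays in risk aversion with exponent $(d+m)/2d$ instead of $1/2$. The proof writes the steady state of the matrix Riccati equation as a product of reflections, one for each speed.

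**Keywords:** co-integrated stocks, market-neutral portfolio, matrix Riccati equation, majorisation, water-filling.

**AMS Subject Codes:** 91G10, 93E20, 15A42.

## 1 Introduction

A statistical arbitrage trader profits from spreads that return to their means, and profits more when they return quickly. Consider one tradeable Ornstein–Uhlenbeck (OU) spread with speed $\delta$, and the utility $w^\gamma/\gamma$. The certainty equivalent of optimal wealth then grows at the excess rate $\delta/(2+2\sqrt{1-\gamma})$, whatever the volatility of the spread. It is therefore common to rank candidate stocks by speed.

Li and Papanicolaou (2021) follow this practice in the model of Avellaneda and Lee (2010). They regress stock returns on six factors and keep the fifteen co-integrated stocks whose spreads revert fastest. Their factors are not traded, so an individual spread cannot be traded either. Market neutrality has to be obtained by offsetting the selected stocks against each other. The resulting growth rate comes from a matrix Riccati equation that involves the factor loadings and the spread covariances, neither of which enters the ranking.

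This raises the question that we answer here. *Given only the speeds $\delta_1,\dots,\delta_d$ and the number $m$ of factors, how small can the optimal growth rate be?* Counting dimensions suggests that the trader loses, at worst, the $m$ fastest stocks. We show that this is correct for uncorrelated spreads and false in general.

The contribution of this article is the exact answer. For $\gamma<0$ and $m<d$, the excess growth rate of the optimal market-neutral portfolio is at least

$$
\Lambda_c=\frac{1}{2|\gamma|}\min\Big\{\sum_{i=1}^d\delta_i(\cosh u_i-1)\;:\;0\le u_i\le v_*,\ \ \sum_{i=1}^d u_i=(d-m)v_*\Big\},\qquad \sinh^2v_*=|\gamma| .
$$

For $0<\gamma<1$ the same holds with $1-\cos u_i$ in place of $\cosh u_i-1$ and with $\sin^2v_*=\gamma$. When the speeds are distinct, $\Lambda_c$ is the infimum over all the remaining parameters. The guarantee concerns a trader who knows these parameters and optimises for each horizon. We do not claim that a single strategy attains it in every model.

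The formula is simplest for logarithmic utility. If no stock accounts for more than a fraction $1/(d-m)$ of the total mean-reversion time $\sum_i1/\delta_i$, then

$$
\Lambda_c=\frac{(d-m)^2}{4\sum_{i=1}^d1/\delta_i}.
$$

For two stocks with different speeds and one factor, the worst case is thus equivalent to a single spread whose mean-reversion time is the *sum* of the two times. For many stocks with distinct but similar speeds, it is equivalent to about $(d-m)^2/d$ spreads, rather than $d-m$.

### 1.1 Overview of Related Work

The power-utility problem for one OU spread is solved in Boguslavsky and Boguslavskaya (2004). Market neutrality is studied for a pair in Angoshtari (2016), and for a factor model with exponential and mean-variance preferences in Guijarro-Ordonez (2019). Li and Papanicolaou (2021) derive the Riccati equations for the two portfolios considered here and analyse their stability for $\gamma<0$. The expression of long-term growth through an algebraic Riccati equation is standard, see Kuroda and Nagai (2002).

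The closest earlier result is in Boguslavskaya, Boguslavsky and Muravey (2022). For directly tradeable spreads, which is our case $m=0$, they prove that zero correlation is a *local* minimum of the finite-horizon value function. Our results show that it is a *global* minimum of the long-term rate. They also show that, for distinct speeds, this fails once a neutrality constraint is imposed. A different worst-case problem, in which the covariance and the invariant density are fixed and the drift is uncertain, is solved for pathwise growth in Kardaras and Robertson (2021) and Binkert et al. (2026). We know of no earlier sharp bound in terms of the speeds for a constrained portfolio.

Our tools come from matrix analysis. The factorisation into reflections is of the Blaschke–Potapov type, see Potapov (1955). We derive it by combining a triangular form with a square root of the solution, as Hammarling (1982) does for Lyapunov equations. Lemma 2.1 is the product formula of Schreiber and Van Loan (1989) and Puglisi (1992), with an indefinite metric allowed. Proposition 2.3 is an analogue of the Schur–Horn theorem of Horn (1954), proved by plane rotations as in Chan and Li (1983). General correspondences between such additive and multiplicative spectral problems are in Agnihotri and Woodward (1998) and Klyachko (2000).

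### 1.2 Structure of This Article

Section 2.1 defines the model, and Section 2.2 reduces the growth rate to the trace of a Riccati solution. Section 2.3 contains the results on reflections. Section 2.4 proves the main theorem, and Section 2.5 makes it explicit for market neutrality. Section 3 evaluates the guarantee on published estimates of the speeds, and Section 4 concludes.

## 2 Model Construction and Growth Guarantees

Throughout, matrices are real, and inequalities between symmetric matrices are in the positive semi-definite order. For vectors of equal length, $u\prec v$ means that $u$ is majorised by $v$: the totals agree and, for each $j$, the $j$ largest entries of $u$ sum to at most the $j$ largest entries of $v$. Equivalently, $u$ lies in the convex hull of the permutations of $v$.

### 2.1 Model with Co-Integration

Let $0\le m<d$, and let $B$ be a standard Brownian motion in $\mathbb R^{d+m}$. The factors $F$, spreads $Z$, and stocks $S$ satisfy

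$$
\frac{dF_t}{F_t}=\eta\,dt+\Psi_0\,dB_t,\qquad
dZ_t=\delta(\theta-Z_t)\,dt+\Psi_3\,dB_t,\qquad
\frac{dS_t}{S_t}=\alpha\,dt+\beta\frac{dF_t}{F_t}+dZ_t ,
$$

where ratios are taken componentwise. By a *model* we mean a choice of constant parameters such that:

- $\delta=\mathrm{diag}(\delta_1,\dots,\delta_d)$ with every $\delta_i>0$;
- $\beta\in\mathbb R^{d\times m}$ has rank $m$;
- $\Sigma_0=\Psi_0\Psi_0^\top$ and $\Sigma_3=\Psi_3\Psi_3^\top$ are positive definite, and $\Psi_3\Psi_0^\top=0$.

The interest rate is $r\ge0$. Stock returns have covariance $\Sigma_1=\Sigma_3+\beta\Sigma_0\beta^\top$ and mean excess drift $\bar\mu=\alpha+\beta\eta-r\mathbf 1$.

A portfolio is a progressively measurable process $\pi_t\in\mathbb R^d$ with $\int_0^T|\pi_t|^2dt<\infty$ almost surely. Its wealth follows

$$
\frac{dW_t}{W_t}=r\,dt+\pi_t^\top\Big(\frac{dS_t}{S_t}-r\mathbf 1\,dt\Big).
$$

The *unconstrained* problem allows every portfolio, and the *market-neutral* problem requires $\beta^\top\pi_t=0$. Fix $\gamma<1$ with $\gamma\ne0$, and start from $W_0=1$ and $Z_0=\theta$. The certainty equivalent and its excess growth rate are

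$$
\mathrm{CE}(T)=\sup_\pi\big(\mathbb E\,W_T^\gamma\big)^{1/\gamma},\qquad
\lambda=\liminf_{T\to\infty}\frac{\ln \mathrm{CE}(T)}{T}-r .
$$

We write $\lambda_u$ and $\lambda_c$ when the unconstrained and market-neutral problems have to be distinguished. Clearly $\lambda_u\ge\lambda_c$.

To treat both signs of $\gamma$ together, we set

$$
(\epsilon,\ \mathrm c,\ \mathrm s,\ \mathcal I)=
\begin{cases}
(+1,\ \cosh,\ \sinh,\ [0,\infty)), & \gamma<0,\\
(-1,\ \cos,\ \sin,\ [0,\pi/2)), & 0<\gamma<1 .
\end{cases}
$$

Then $\mathrm c^2=1+\epsilon\,\mathrm s^2$ and $\epsilon(\mathrm c(t)-1)=2\,\mathrm s(t/2)^2$. Both $\mathrm s$ and $\epsilon\,\mathrm c$ are increasing on $\mathcal I$.

**Definition 2.1 (Factor Strengths).** For the unconstrained problem, the factor strengths $\rho_1\le\dots\le\rho_d$ are the eigenvalues of $\Sigma_3^{-1}\beta\Sigma_0\beta^\top$, of which exactly $d-m$ vanish. For the market-neutral problem, the $m$ non-zero strengths are replaced by $+\infty$. In both cases we define $v_1\ge\dots\ge v_d$ in $\mathcal I$ by

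$$
\mathrm s(v_j)^2=\frac{|\gamma|}{1+(1-\gamma)\rho_j}. \tag{2.1}
$$

### 2.2 Hamilton-Jacobi-Bellman Equation and Stability

This section is standard. We include proofs because we need both signs of $\gamma$, with no further conditions on the parameters.

Choose any square matrix $Y$ with $YY^\top=\Sigma_3$, and put

$$
X_t=Y^{-1}(Z_t-\theta),\qquad K=Y^{-1}\delta Y,\qquad \nu=Y^{-1}\bar\mu .
$$

The process $X$ has drift $-KX$ and identity covariance. Stock returns have excess drift $Y(\nu-KX)$, and their covariance with $X$ is $Y$.

Let the columns of $N$ be a basis of the allowed portfolio weights. Define

$$
M=N(N^\top\Sigma_1N)^{-1}N^\top,\qquad P=Y^\top MY,\qquad G=I+\frac{\gamma}{1-\gamma}P .
$$

Since $N^\top\Sigma_1N=N^\top YY^\top N$ in the market-neutral case, we have

$$
P=\begin{cases}
(I+Y^{-1}\beta\Sigma_0\beta^\top Y^{-\top})^{-1}, & \text{unconstrained},\\
\text{the orthogonal projection with kernel } \mathrm{range}(Y^{-1}\beta), & \text{market neutral}.
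\end{cases}\tag{2.2}
$$

In both cases the eigenvalues of $P$ are $1/(1+\rho_j)$. By (2.1), $G$ is positive definite and $H=G^{-1}$ has eigenvalues $\mathrm c(v_j)^2$.

With $p=(H-I)\nu$, consider the following equations in the time to maturity $\tau$:

$$
V'=\mathcal F(V):=K^\top K-(K+V)^\top G(K+V),\qquad V(0)=0, \tag{2.3}
$$

$$
b'=-(K+V)^\top Gb,\qquad b(0)=p. \tag{2.4}
$$

Equation (2.3) is the Riccati equation of Li and Papanicolaou (2021) for their matrix $C(t)$, under the substitution $V(T-t)=-2Y^\top C(t)Y$.

**Proposition 2.1.** *If the solution of (2.3) exists on $[0,T]$, then*

$$
\ln\mathrm{CE}(T)=rT+\frac{\epsilon}{2|\gamma|}\int_0^T\big(\operatorname{tr}V-b^\top Gb+\nu^\top p\big)\,d\tau . \tag{2.5}
$$

*Proof.* Insert the ansatz $\gamma^{-1}w^\gamma e^{\gamma r\tau-\phi(\tau,x)}$ into the Hamilton-Jacobi-Bellman equation, and write $y=Kx+\nabla\phi$. The optimal control is $\pi^*=MY(\nu-y)/(1-\gamma)$, and the equation becomes

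$$
\begin{aligned}
2\phi_\tau&=\Delta\phi+|Kx|^2-|y|^2-(y-\nu)^\top(G-I)(y-\nu)\\
&=\Delta\phi+|Kx|^2-(y+p)^\top G(y+p)+\nu^\top p ,
\end{aligned}
$$

with $\phi(0,\cdot)=0$. It is solved by $\phi=\frac12x^\top Vx+(b-p)^\top x+a$, where $a(0)=0$ and $2a'$ is the integrand in (2.5).

For verification, let $W^*$ be the wealth of $\pi^*$, and set $\Theta_t=(W_t^*)^\gamma e^{\gamma r(T-t)-\phi(T-t,X_t)}$. Then $\Theta/\Theta_0$ is a stochastic exponential whose integrand is affine in the Gaussian process $X$, with bounded coefficients. Novikov's condition holds on all sufficiently short subintervals of $[0,T]$, so $\Theta$ is a martingale.

For any allowed $\pi$, the relative drift of $\Theta W/W^*$ is

$$
(\pi-\pi^*)^\top\big(Y(\nu-y)-(1-\gamma)\Sigma_1\pi^*\big),
$$

which vanishes because $N^\top\Sigma_1M=N^\top$. This positive process is therefore a supermartingale, and $\mathbb E[(W_T^*)^{\gamma-1}(W_T-W_T^*)]\le0$. By concavity of the utility, $\pi^*$ is optimal. Hence $\mathrm{CE}(T)=\Theta_0^{1/\gamma}$, which is (2.5). ∎

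**Proposition 2.2.** *The solution of (2.3) has the following properties.*

*(a) $\epsilon V(\tau)$ is non-decreasing. If a symmetric matrix $V^*$ satisfies $\epsilon V^*\ge0$ and $\epsilon\mathcal F(V^*)\le0$, then $V$ exists for all $\tau\geq 0$ and $0\le\epsilon V(\tau)\le\epsilon V^*$.*

*(b) If $V$ is bounded, which is always the case for $\gamma<0$, then it has a limit $\bar V$ with $\epsilon\bar V\ge0$ and $\mathcal F(\bar V)=0$. Moreover,*

$$
\lambda\ge\frac{|\operatorname{tr}\bar V|}{2|\gamma|},\qquad\text{with equality if }\bar\mu=0 .
$$

*(c) If $V$ is unbounded on its maximal interval of existence, then $\lambda=+\infty$.*

*Proof.* (a) Differentiating (2.3) gives $V''=-L^\top V'-V'L$, where $L=G(K+V)$. Thus $\epsilon V'(\tau)$ is congruent to $\epsilon V'(0)=\epsilon K^\top(I-G)K\ge0$. The difference $D=\epsilon(V^*-V)$ satisfies

$$
D'=-\epsilon\mathcal F(V^*)-\tilde L^\top D-D\tilde L,\qquad \tilde L=G\big(K+\tfrac12(V+V^*)\big).
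$$

Since $D(0)\ge0$, variation of constants gives $D\ge0$.

(b) For $\gamma<0$, a large multiple of $I$ serves as $V^*$. A bounded monotone solution converges to an equilibrium. If $\bar\mu=0$, then $p=b=0$ and (2.5) gives the equality.

In general, $\epsilon\nu^\top p\ge0$. For $\gamma>0$ we also have $-\epsilon b^\top Gb\ge0$, and the inequality follows. For $\gamma<0$ it suffices to show that $b\to0$. The limit $\bar L=G(K+\bar V)$ satisfies

$$
\bar V\bar L+\bar L^\top\bar V=\bar VG\bar V+K^\top(I-G)K .
$$

Suppose that $x\in\mathbb C^d$ is an eigenvector of $\bar L$ whose eigenvalue has non-positive real part. The identity forces $\bar Vx=0$ and $(I-G)Kx=0$, so that $\bar Lx=Kx$. This is impossible because $K$ has positive eigenvalues. The coefficient matrix in (2.4) therefore converges to a stable matrix, and $b\to0$.

(c) Here $\gamma>0$, and $z=|\operatorname{tr}V|$ increases to infinity. By (2.5), $\ln\mathrm{CE}(T)\ge(2\gamma)^{-1}\int_0^Tz\,d\tau$, which settles the case in which $V$ exists for all time. If $V$ explodes at a finite time $\tau^*$, then the bound $z'\le \mathrm{const}\cdot(1+z)^2$ implies $\int_0^{\tau^*}z\,d\tau=\infty$. Since wealth can be held in the risk-free asset, $\mathrm{CE}$ is non-decreasing. Hence $\mathrm{CE}(T)=\infty$ for $T\ge\tau^*$. ∎

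**Remark 2.1.** The rate $\lambda$ belongs to the horizon-dependent optimal portfolios. Their steady-state limit need not attain it, see Fleming and Sheu (1999) and Guasoni and Robertson (2012).

### 2.3 Products of Reflections

Let $J=\mathrm{diag}(I_d,-\epsilon I_d)$, and let $\mathcal G$ be the group of $2d\times2d$ matrices $g$ with $g^\top Jg=J$. We write $g_{ij}$ for the $d\times d$ blocks of $g$, and $\mathcal O\subset\mathcal G$ for the block-diagonal orthogonal matrices. For $\omega\in\mathbb R^d$, set

$$
\Phi(\omega)=\begin{pmatrix}\mathrm{diag}\,\mathrm c(\omega)&\epsilon\,\mathrm{diag}\,\mathrm s(\omega)\\ \mathrm{diag}\,\mathrm s(\omega)&\mathrm{diag}\,\mathrm c(\omega)\end{pmatrix}\in\mathcal G .
$$

The CS decomposition states that every $g\in\mathcal G$ equals $O_1\Phi(\omega)O_2$ for some $O_1,O_2\in\mathcal O$ and $\omega_1\ge\dots\ge\omega_d\ge0$, with $\omega_1\le\pi/2$ when $\epsilon=-1$. See Paige and Wei (1994) for $\epsilon=-1$, and Higham (2003) for $\epsilon=1$.

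We call the numbers $\omega_j(g)$ the *angles* of $g$. They are determined by the singular values $\mathrm s(\omega_j)$ of $g_{21}$, and also by the singular values $\mathrm c(\omega_j)$ of $g_{22}$. Their sum $\ell(g)=\sum_j\omega_j(g)$ satisfies

$$
\ell(gg')\le\ell(g)+\ell(g'). \tag{2.6}
$$

For $\epsilon=1$, this holds because the singular values of $g$ are $e^{\pm\omega_j}$, so that $e^{\ell(g)}$ is the operator norm of the exterior power $\wedge^dg$. For $\epsilon=-1$, the $\omega_j$ are the principal angles between $0\oplus\mathbb R^d$ and its image under $g$. Then (2.6) holds because the sum of the principal angles is an orthogonally invariant metric on the subspaces of a given dimension (Qiu, Zhang and Li, 2005).

**Definition 2.2 (Reflection).** Let $t\ge0$, with $t\le\pi$ when $\epsilon=-1$. A *reflection of size $t$* is a matrix

$$
R=I-2\xi\xi^\top J,\qquad \xi=\begin{pmatrix}\mathrm c(t/2)\,e\\ \mathrm s(t/2)\,f\end{pmatrix},
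$$

where $e$ and $f$ are unit vectors in $\mathbb R^d$.

Every vector $\xi$ with $\xi^\top J\xi=1$ has this form. Put $\Phi_t=\Phi(t,0,\dots,0)$ and $D_0=\mathrm{diag}(-1,1,\dots,1)\in\mathcal O$. By the double-angle formulae, the reflections of size $t$ are exactly the matrices

$$
R=O\,\Phi_tD_0\,O^{-1},\qquad O\in\mathcal O. \tag{2.7}
$$

In particular, $R\in\mathcal G$ and $\ell(R)\le t$.

**Lemma 2.1.** *Let $R_i=I-2\xi_i\xi_i^\top J$ be reflections of sizes $u_i$, and let $\delta_i>0$, for $i=1,\dots,k$. Let $\Xi$ be the matrix with columns $\sqrt{2\delta_i}\,\xi_i$, and let $U^\top$ be its lower $d\times k$ block. Let $\Gamma$ be the upper triangular matrix with $\Gamma+\Gamma^\top=\Xi^\top J\Xi$. Then $\Gamma_{ii}=\delta_i$, and*

$$
(R_1\cdots R_k)_{22}=I+\epsilon\,U^\top\Gamma^{-1}U,\qquad \operatorname{tr}(U^\top U)=2\sum_{i=1}^k\delta_i\,\mathrm s(u_i/2)^2 . \tag{2.8}
$$

*Proof.* The diagonal of $\Gamma$ and the trace are read off from the definitions. We claim that $R_1\cdots R_k=I-\Xi\Gamma^{-1}\Xi^\top J$, which is clear for $k=1$. If $\Xi=(\Xi_0,x)$, then

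$$
\Gamma=\begin{pmatrix}\Gamma_0&\Xi_0^\top Jx\\0&\delta_k\end{pmatrix},\qquad
\Gamma^{-1}=\begin{pmatrix}\Gamma_0^{-1}&-\Gamma_0^{-1}\Xi_0^\top Jx/\delta_k\\0&1/\delta_k\end{pmatrix}.
$$

Consequently $I-\Xi\Gamma^{-1}\Xi^\top J=(I-\Xi_0\Gamma_0^{-1}\Xi_0^\top J)(I-xx^\top J/\delta_k)$, and the claim follows by induction. Taking the lower right block gives (2.8). ∎

**Proposition 2.3.** *Let $v_1\ge\dots\ge v_d$ belong to $\mathcal I$.*

*(a) Suppose that a product of $k\le d$ reflections of sizes $u_1,\dots,u_k$ has angles $v$, and put $u_i=0$ for $i>k$. Then there is $u'\prec v$ with $0\le u_i'\le u_i$ for every $i$.*

*(b) If $u\prec v$, then there are reflections $R_i$ of sizes $u_i$ such that $R_1\cdots R_d$ has angles $v$.*

*Proof.* (a) Let $g$ be the product. For $0\le j\le k$, let $g'$ be the product with the $j$ largest reflections deleted. Each deletion is a change of rank one, so $g_{21}-g'_{21}$ has rank at most $j$. Interlacing of singular values gives $v_{i+j}\le\omega_i(g')$ for $i\le d-j$. By (2.6),

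$$
\sum_{i>j}v_i\le\ell(g')\le\sum_{i>j}u_i^{\downarrow}, \tag{2.9}
$$

where $u^\downarrow$ is the decreasing rearrangement of $u$. The case $j=k$ shows that both outer sums vanish for $j\geq k$, so they are ordered in this way for every $j$.

By the case $j=0$, we can choose $h\geq0$ such that the numbers $u_i'=\min(u_i,h)$ have the same sum as $v$. Let $l$ be the number of indices with $u_i>h$. For $j\ge l$, the $j$th majorisation inequality for $u'$ follows from (2.9). For $j<l$, it follows from the case $j=l$, since

$$
jh\le\frac jl\sum_{i\le l}v_i\le\sum_{i\le j}v_i .
$$

(b) We prove the following statement by induction on $k\le d$. If $(u_1,\dots,u_k)\prec(v_1,\dots,v_k)$, then some product of reflections with these sizes, in this order, has angles $(v_1,\dots,v_k,0,\dots,0)$. The case $k=1$ is (2.7).

For $k\ge2$, put $t=u_k$ and choose $j<k$ with $v_j\ge t\ge v_{j+1}$. Form $v'$ by replacing the pair $v_j,v_{j+1}$ with the single entry

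$$
h=v_j+v_{j+1}-t\in[v_{j+1},v_j].
$$

For $l<j$, any $l$ of the numbers $u_1,\dots,u_{k-1}$ sum to at most $v_1+\dots+v_l$. For $l\ge j$, they sum to at most $v_1+\dots+v_{l+1}-t$. Hence $(u_1,\dots,u_{k-1})\prec v'$.

By induction, there is a product $g=O_1\Phi(\omega)O_2$ of $k-1$ reflections, where $\omega$ is $v'$ padded with at least one zero. Absorbing a permutation into $O_1$ and $O_2$, we may assume that $\omega$ begins with $(h,0)$.

Let $Q\in\mathcal O$ rotate the first two coordinates of each block through the same angle $\psi$. Define $R_k$ by (2.7) with $O=O_2^{-1}Q$. Then $gR_k$ has the same angles as $\Phi(\omega)Q\Phi_t$. The lower left block of this matrix is the direct sum of

$$
\begin{pmatrix}\mathrm s(h+t)\cos\psi&-\mathrm s(h)\sin\psi\\ \mathrm s(t)\sin\psi&0\end{pmatrix} \tag{2.10}
$$

and $\mathrm{diag}(\mathrm s(\omega_3),\dots,\mathrm s(\omega_d))$. We use the identities

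$$
2\,\mathrm s(x)\mathrm s(y)=\epsilon\big(\mathrm c(x+y)-\mathrm c(x-y)\big),\qquad
\mathrm s(x)^2+\mathrm s(y)^2=\mathrm s(x+y)^2-2\,\mathrm c(x+y)\,\mathrm s(x)\mathrm s(y).
$$

Since $h+t=v_j+v_{j+1}$ and $|h-t|\le v_j-v_{j+1}$, the first identity gives $\mathrm s(v_j)\mathrm s(v_{j+1})\le\mathrm s(h)\mathrm s(t)$. We can therefore choose $\psi$ so that the determinant of (2.10) is

$$
\mathrm s(h)\mathrm s(t)\sin^2\psi=\mathrm s(v_j)\mathrm s(v_{j+1}).
$$

By the second identity, applied to $(h,t)$ and then to $(v_j,v_{j+1})$, the squared Frobenius norm of (2.10) is

$$
\mathrm s(h+t)^2-2\,\mathrm c(h+t)\,\mathrm s(h)\mathrm s(t)\sin^2\psi=\mathrm s(v_j)^2+\mathrm s(v_{j+1})^2 .
$$

Its singular values are thus $\mathrm s(v_j)$ and $\mathrm s(v_{j+1})$, which completes the induction. ∎

### 2.4 Worst-Case Growth Rate

With $v$ given by Definition 2.1, let

$$
\Lambda(\delta,v)=\frac1{|\gamma|}\,\min_{u\prec v}\ \sum_{i=1}^d\delta_i\,\mathrm s(u_i/2)^2 . \tag{2.11}
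$$

The feasible vectors are the images of $v$ under the doubly stochastic matrices, so $\Lambda$ is continuous in $(\delta,v)$. It is also non-decreasing in each speed.

**Theorem 2.1.** *Let $0\le m<d$ and $\gamma<1$ with $\gamma\neq0$. The following statements hold for both the unconstrained and the market-neutral problem.*

*(a) In every model, $\lambda\ge\Lambda(\delta,v)$.*

*(b) If $\delta_1,\dots,\delta_d$ are distinct, then $\Lambda(\delta,v)$ is the infimum of $\lambda$ over all models with the given speeds and factor strengths.*

*Proof.* (a) By Proposition 2.2, we may assume that $\bar V$ exists, and it suffices to bound its trace.

Put $A=I+\bar VK^{-1}$. The equation $\mathcal F(\bar V)=0$ reads $A^\top GA=I$, so $AA^\top=H$. Hence $A$ has singular values $\mathrm c(v_j)$. In particular, $\bar V\ne0$ because $v_1>0$. Also, $\epsilon(A^\top A-I)=E^\top E$ for some $d\times d$ matrix $E$. Multiplying by $K^\top$ on the left and by $K$ on the right gives

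$$
K^\top\bar V+\bar VK+\bar V^2=\epsilon\,K^\top E^\top EK . \tag{2.12}
$$

Write $\bar V=\epsilon U^\top U$, where $U\in\mathbb R^{k\times d}$ has rank $k$. If $Ux=0$, then the quadratic form of (2.12) at $x$ gives $EKx=0$. Applying (2.12) to $x$ then gives $UKx=0$. Consequently there are matrices $\Gamma\in\mathbb R^{k\times k}$ and $C\in\mathbb R^{d\times k}$ with

$$
UK=\Gamma U,\qquad EK=CU .
$$

The matrix $\Gamma$ represents the action of $K$ on $\mathbb R^d/\ker U$, so its eigenvalues are $k$ of the speeds, counted with multiplicity. As these are real, we can multiply $U$ on the left by an orthogonal matrix to make $\Gamma$ upper triangular. After relabelling the speeds, $\Gamma_{ii}=\delta_i$ for $i\le k$.

Cancelling $U^\top$ and $U$ in (2.12) yields

$$
\Gamma+\Gamma^\top=C^\top C-\epsilon\,UU^\top=\Xi^\top J\Xi,\qquad \Xi=\begin{pmatrix}C\\U^\top\end{pmatrix}.
$$

The $i$th column of $\Xi$ is therefore $\sqrt{2\delta_i}\,\xi_i$ with $\xi_i^\top J\xi_i=1$. It defines a reflection $R_i$ of some size $u_i$. By Lemma 2.1,

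$$
(R_1\cdots R_k)_{22}=I+\epsilon\,U^\top UK^{-1}=A,\qquad |\operatorname{tr}\bar V|=2\sum_{i=1}^k\delta_i\,\mathrm s(u_i/2)^2 .
$$

The first equality shows that $R_1\cdots R_k$ has angles $v$. Proposition 2.3(a) then provides $u'\prec v$ with $u'\le u$ entrywise. Since $\mathrm s(t/2)^2$ is increasing over the range of sizes, $|\operatorname{tr}\bar V|\ge2|\gamma|\Lambda(\delta,v)$.

(b) We reverse the construction. Let $u$ attain the minimum in (2.11), and take $h>0$ with $v_1+h\in\mathcal I$. Since $u+h\mathbf 1\prec v+h\mathbf 1$, Proposition 2.3(b) gives reflections of sizes $u_i+h>0$ whose product has angles $v_j+h$. Perturb their unit vectors $f_1,\dots,f_d$ to make them linearly independent. For a small enough perturbation, the new product $g$ still has angles $\omega_j>v_j$.

Define $U$ and $\Gamma$ from these reflections and the given speeds, as in Lemma 2.1. The matrix $U$ is invertible, and we set

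$$
K=U^{-1}\Gamma U,\qquad V^*=\epsilon\,U^\top U,\qquad A=I+V^*K^{-1}=g_{22}.
$$

There is an orthonormal basis $q_1,\dots,q_d$ with $AA^\top=\sum_j\mathrm c(\omega_j)^2q_jq_j^\top$. Put $H=\sum_j\mathrm c(v_j)^2q_jq_j^\top$ and $G=H^{-1}$. Then $\epsilon(AA^\top-H)\ge0$. The square matrix $G^{1/2}A$ has the same singular values as its transpose, so $\epsilon(A^\top GA-I)\ge0$. Therefore

$$
\epsilon\mathcal F(V^*)=\epsilon\,K^\top(I-A^\top GA)K\le0 . \tag{2.13}
$$

It remains to find a model that produces $K$ and $G$. The eigenvalues of $K$ are the distinct numbers $\delta_i$, so $K=Y^{-1}\delta Y$ for a real invertible matrix $Y$. Take

$$
\Psi_0=(I_m,\,0),\qquad \Psi_3=(0,\,Y),\qquad \eta=0,\qquad \alpha=r\mathbf 1 .
$$

Let the columns of $\beta$ be $\sqrt{\rho_j}\,Yq_j$ for $j>d-m$, omitting the factors $\sqrt{\rho_j}$ in the market-neutral case. By (2.2), this model has the prescribed strengths and the required matrices $K$ and $G$. It also has $\bar\mu=0$. Proposition 2.2, together with (2.13) and (2.8), gives

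$$
\lambda\le\frac{|\operatorname{tr}V^*|}{2|\gamma|}=\frac1{|\gamma|}\sum_{i=1}^d\delta_i\,\mathrm s\Big(\frac{u_i+h}{2}\Big)^2 .
$$

Letting $h\downarrow0$ completes the proof. ∎

**Remark 2.2.** Suppose that some speeds coincide. By monotonicity and continuity, $\Lambda(\delta,v)$ is still the exact infimum over models with the given strengths whose speeds are *at least* $\delta_1,\dots,\delta_d$.

### 2.5 Market Neutral Constraint

Let $v_*\in\mathcal I$ solve $\mathrm s(v_*)^2=|\gamma|$. For the market-neutral problem, $v$ consists of $d-m$ copies of $v_*$ and $m$ zeros. We denote the corresponding value of (2.11) by $\Lambda_c$. It depends only on the speeds, $m$, and $\gamma$.

**Proposition 2.4.** *In every model, $\lambda_u\ge\lambda_c\ge\Lambda_c$. If the speeds are distinct, then $\Lambda_c$ is the infimum of both $\lambda_u$ and $\lambda_c$ over all models with these speeds and $m$ factors. Moreover, the following hold.*

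*(a) If $\kappa>0$ is chosen so that the numbers $u_i\in\mathcal I$ below have sum $(d-m)v_*$, then*

$$
\Lambda_c=\frac1{|\gamma|}\sum_{i=1}^d\delta_i\,\mathrm s(u_i/2)^2,\qquad \mathrm s(u_i)=\min\Big(\sqrt{|\gamma|},\ \frac{\kappa}{\delta_i}\Big). \tag{2.14}
$$

*(b) As $\gamma\to0$,*

$$
\Lambda_c\longrightarrow\frac14\min\Big\{\sum_i\delta_ix_i^2:\ 0\le x_i\le1,\ \sum_ix_i=d-m\Big\}\ \ge\ \frac{(d-m)^2}{4\sum_i1/\delta_i},
$$

*with equality if and only if $(d-m)\max_i1/\delta_i\le\sum_i1/\delta_i$.*

*(c) If $m\ge1$ and $\bar\delta=(\delta_1\cdots\delta_d)^{1/d}$, then as $\gamma\to-\infty$,*

$$
\Lambda_c\sim\frac{d\,\bar\delta}{2^{1+m/d}}\ |\gamma|^{-\frac{d+m}{2d}} .
$$

*Proof.* The statements about $\lambda_c$ are Theorem 2.1. For the infimum of $\lambda_u$, apply Theorem 2.1(b) and let the non-zero strengths tend to infinity.

(a) Here $u\prec v$ means that $0\le u_i\le v_*$ and $\sum_iu_i=(d-m)v_*$. The derivative of $\mathrm s(t/2)^2$ is $\mathrm s(t)/2$, so the objective is strictly convex on this set. A suitable $\kappa$ exists by continuity, and (2.14) satisfies the Karush–Kuhn–Tucker conditions.

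(b) Put $u_i=v_*x_i$, and note that $\mathrm s(v_*x/2)^2/|\gamma|\to x^2/4$ uniformly on $[0,1]$. The inequality is Cauchy–Schwarz. Equality requires $x_i$ to be proportional to $1/\delta_i$, which is feasible exactly under the stated condition.

(c) We have $2|\gamma|\Lambda_c+\sum_i\delta_i=\min\sum_i\delta_i\cosh u_i$. By the arithmetic-geometric mean inequality, this minimum is at least $\frac d2\bar\delta\,e^{(d-m)v_*/d}$. The choice $u_i=(d-m)v_*/d+\ln(\bar\delta/\delta_i)$ is feasible for large $v_*$, and it attains this bound up to $o(1)$. Finally, $e^{v_*}\sim2\sqrt{|\gamma|}$. ∎

**Remark 2.3.** By Jensen's inequality, the growth rate for logarithmic utility lies between the rates for any negative and any positive $\gamma$. The first two assertions of Proposition 2.4 therefore hold for logarithmic utility, with $\Lambda_c$ replaced by the limit in part (b).

We now compare the guarantee with the case of uncorrelated spreads.

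**Proposition 2.5.** *Suppose that $\bar\mu=0$ and that $\Sigma_3$ commutes with $\delta$, for example because $\Sigma_3$ is diagonal. If $\delta_1\le\dots\le\delta_d$, then*

$$
\frac{\delta_1+\dots+\delta_{d-m}}{2+2\sqrt{1-\gamma}}\ \le\ \lambda_c\ \le\ \frac{\delta_{m+1}+\dots+\delta_d}{2+2\sqrt{1-\gamma}} . \tag{2.15}
$$

*Both bounds are attained by suitable loadings. The lower bound equals $\Lambda_c$ if $m=0$, and is strictly larger than $\Lambda_c$ if $m\ge1$.*

*Proof.* Taking $Y=\Sigma_3^{1/2}$ gives $K=\delta$. The equation $QGQ=K^2$ has the unique positive definite solution

$$
Q=G^{-1/2}(G^{1/2}K^2G^{1/2})^{1/2}G^{-1/2}.
$$

We have $\epsilon(Q^2-K^2)=\epsilon\,Q(I-G)Q\ge0$. Operator monotonicity of the square root gives $\epsilon(Q-K)\ge0$. By Proposition 2.2(a) with $V^*=Q-K$, the matrix $K+\bar V$ lies between $K$ and $Q$. It is thus a positive definite solution of the same equation, and equals $Q$.

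Now $Q=AK$, where $A$ has singular values $\mathrm c(v_j)$. For the singular values $\sigma$ of a product, the inequalities of Gel'fand–Naimark and Horn state that

$$
\ln\sigma^\downarrow(A)+\ln\sigma^\uparrow(K)\ \prec\ \ln\sigma(AK)\ \prec\ \ln\sigma^\downarrow(A)+\ln\sigma^\downarrow(K),
$$

see Bhatia (1997, Section III.4). By convexity of the exponential, $\operatorname{tr}Q$ lies between the least and the greatest value of $\sum_i\delta_i\mathrm c(u_i)$ over the permutations $u$ of $v$. This gives (2.15), because

$$
\lambda_c=\frac{\epsilon\operatorname{tr}(Q-K)}{2|\gamma|},\qquad \frac{\epsilon(\mathrm c(v_*)-1)}{2|\gamma|}=\frac1{2+2\sqrt{1-\gamma}} .
$$

The bounds are attained when $P$ is the appropriate coordinate projection.

The lower bound in (2.15) is the objective of (2.11) evaluated at a permutation of $v$. For $m=0$ this is the only feasible point. For $m\ge1$ it has a zero entry, whereas the unique minimiser (2.14) has none. ∎

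**Remark 2.4.** Uncorrelated spreads attain their worst case at a vertex of the polytope $\{u\prec v\}$. Correlation allows the constraint to be shared among all the stocks, which lowers the growth rate. If all speeds are exactly equal, then every $\Sigma_3$ commutes with $\delta$. The assumption of distinct speeds therefore cannot be removed from Theorem 2.1(b).

## 3 Numerical Illustration

Table 3.1 of Li and Papanicolaou (2021) lists the estimated mean-reversion times of the selected stocks in three training windows. These data are enough to evaluate (2.14) and (2.15). We use their values $d=15$, $m=6$, and $\gamma=-70$.

| Training window | $\kappa/252$ | Guarantee $\Lambda_c$ | Uncorrelated, worst loadings | Uncorrelated, best loadings | Guarantee for $m=0$ |
|---|---|---|---|---|---|
| 2000-01-03 to 2000-11-13 | 0.419 | 7.7 | 16.4 | 23.4 | 33.6 |
| 2010-09-07 to 2011-07-20 | 0.293 | 5.4 | 11.7 | 15.7 | 22.9 |
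| 2020-05-26 to 2021-04-08 | 0.339 | 6.3 | 13.2 | 18.2 | 26.7 |

*Table 3.1: The last four columns are continuously compounded excess growth rates per year, so that 7.7 means 770%. The uncorrelated columns assume $\bar\mu=0$.*

In each window, six neutrality constraints remove about three quarters of the guarantee. What remains is less than half of the rate obtained by discarding the six fastest stocks.

The guarantee nevertheless exceeds 500% per year. By comparison, the full-sample backtests of the optimal market-neutral portfolio in that article report expected returns of 15% to 38% per year. Thus no choice of correlations, loadings, or drifts brings the optimal growth rate of a model with these speeds near the backtested level. The gap must have other sources, such as overestimated speeds, errors in the other fitted parameters, the use of a daily rebalanced steady-state portfolio, or failure of the model out of sample. This comparison is not a statistical test, and it does not distinguish among these explanations.

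## 4 Conclusion

We have determined the long-term growth that mean-reversion speeds guarantee when $d$ co-integrated stocks are traded and their $m<d$ factors are not. The guarantee is the minimum of a separable convex function over the vectors majorised by a transform of the factor strengths. It holds for every power utility, and it is the exact infimum when the speeds are distinct.

For the market-neutral portfolio the guarantee reduces to water-filling. It is monotone in the speeds, so selecting the fastest stocks maximises it. Without factors, uncorrelated spreads are the worst case for long-term growth. With a neutrality constraint and distinct speeds, correlated spreads can be worse, by a factor that is unbounded as risk aversion increases.
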